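# The Dimension of Quadratic and Higher-Order Traveling Salesman Polytopes of Dense Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The traveling salesman problem of order $k$ charges a cost for every $k$ consecutive nodes of a tour; order three is the quadratic problem. Fischer and Helmberg determined the dimension of the symmetric quadratic polytope of the complete graph. We find the exact minimum degree that forces their conclusion in a large graph, and we do so for every order $k\ge3$. If a graph has $n\ge n_0(k)$ nodes and minimum degree at least $(n+k)/2$, then the degree and flow equations describe the affine hull of both the symmetric and the asymmetric polytope. The symmetric polytope then has dimension $\nu_k-\nu_{k-1}-n$, where $\nu_j$ counts the paths on $j$ nodes. For every $n\ge k+3$ the conclusion fails for some graph of minimum degree $\lceil (n+k)/2\rceil-1$. It holds for all $n\ge 2k+3$ if the minimum degree is at least $(n+k+5)/2$. For fixed $k$ it also holds with high probability in random graphs with edge probability at least $(\log n)^3/n$.

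**Keywords:** polyhedral combinatorics, quadratic traveling salesman problem, affine hull, minimum degree

**MSC 2020:** 90C57, 90C27, 05C45

## 1 Introduction

In the *Quadratic Traveling Salesman Problem* (QTSP), the price of leaving a node depends on the edge by which the node was entered. Jäger and Molitor [11] arrived at this model through a question in bioinformatics. It also captures turning costs [1] and reload costs in networks [2]. Attaching the costs to $k$ consecutive nodes instead of three gives the problem of *order* $k$. The underlying network need not be complete. For instance, the reload cost experiments in [6] include random graphs of density $1/2$.

A polyhedral study starts with the equations satisfied by all tours. For the classical problem on the complete graph $K_n$ see Grötschel and Padberg [7]. Fischer and Helmberg [6, Theorem 2.3] proved that the symmetric QTSP polytope of $K_n$ has dimension $3\binom n3+\binom n2-n^2$ for $n\ge7$. Equivalently, every valid equation follows from the degree and flow equations. Fischer [5] treated the asymmetric problem on complete digraphs. For other graphs the polytope is a face of the polytope of $K_n$, and these results do not give its dimension.

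Minimum degree $n/2$ guarantees a tour [4], and minimum degree $(n+k-1)/2$ guarantees a tour through every path on $k$ nodes [12]. The closest work we know on the span of the tours of dense graphs concerns edge vectors over the field with two elements. Heinig [9] showed that they generate the cycle space if $n$ is odd and large and the minimum degree is at least $(1/2+\gamma)n$, for fixed $\gamma>0$. Christoph, Nenadov and Petrova [3] and Hou and Yin [10] lowered this degree bound. We are not aware of such results for the polytopes of order $k\ge3$.

We show that, for large $n$, the theorem of Fischer and Helmberg holds in every graph of minimum degree at least $(n+3)/2$, and that this bound is best possible. For order $k$ the exact bound is $(n+k)/2$, for symmetric and asymmetric costs alike. Section 2 contains the statements and the extremal graphs.

Instead of listing affinely independent tours, we study cost functions that give all tours the same value. In Section 3 two independent exchanges within a tour are used to lower the order of such a function. This settles all graphs that stay well connected after the deletion of a few nodes, including random graphs of average degree at least $(\log n)^3$. The exchanges are carried out by the switchers that were used for cycle spaces in [3]. Section 4 reaches the exact bound by treating graphs with a small separator or a very large independent set.

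## 2 The Model and the Dimension of its Polytope

Let $G=(V,E)$ be a simple graph with $n$ nodes and minimum degree $\delta(G)$, and let $3\le k<n$. A *path* is a sequence $w=w_1\dots w_j$ of distinct nodes in which consecutive nodes are adjacent. Its *length* is $j-1$. We write $\bar w$ for its reverse and put $w^-=w_1\dots w_{j-1}$ and $w^+=w_2\dots w_j$. Let $W_j$ be the set of paths on $j$ nodes. For $j\ge2$ the number of undirected paths on $j$ nodes is $\nu_j=|W_j|/2$. Elements of $W_2$ are *arcs*. A *tour* is a directed Hamiltonian cycle, and its *$j$-windows* are its $n$ subpaths on $j$ nodes.

The asymmetric polytope $P^A_k(G)\subset\mathbb R^{W_k}$ is the convex hull of the incidence vectors of the sets of $k$-windows of tours. The symmetric polytope $P^S_k(G)$ is defined in the same way with $w$ and $\bar w$ identified, so that $y_w=y_{\bar w}$ is a single variable. All incidence vectors satisfy the *degree equations* and the *flow equations*

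$$\sum_{w\in W_k:\,w_1=v}y_w=\begin{cases}1&\text{(asymmetric case)},\\2&\text{(symmetric case)},\end{cases}\qquad v\in V,\tag{1}$$

$$\sum_{w\in W_k:\,w^+=q}y_w-\sum_{w\in W_k:\,w^-=q}y_w=0,\qquad q\in W_{k-1}.\tag{2}$$

In the symmetric case the equations for $q$ and $\bar q$ agree up to sign. The polytope $P^S_3(K_n)$ is that of [6] after elimination of the edge variables.

A *cost function of order* $j\ge 2$ is a map $c:W_j\to\mathbb R$. The cost of a tour is the sum of $c$ over its $j$-windows. We call $c$ *neutral* if all tours have the same cost. We call it *trivial* if

$$c(w)=h(w_1)+g(w^+)-g(w^-),\qquad w\in W_j,\tag{3}$$

for some $h:V\to\mathbb R$ and $g:W_{j-1}\to\mathbb R$. Trivial functions are neutral. For $j=2$ they are exactly the functions $c(ab)=\alpha(a)+\beta(b)$. With $\hat h(q)=\sum_{v\in q}h(v)$ we have

$$h(w_j)-h(w_1)=\hat h(w^+)-\hat h(w^-).\tag{4}$$

Hence the reverse $\bar c(w):=c(\bar w)$ of a trivial function is trivial.

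**Lemma 2.1** *Let $G$ be connected and not bipartite, with $\delta(G)\ge k+1$. Then (1), (2) has rank $2\nu_{k-1}+n-1$ in the asymmetric case and rank $\nu_{k-1}+n$ in the symmetric case.*

**Proof.** We show for $j=2,\dots,k$ that the right hand side of (3) vanishes identically only if $h=0$ and $g$ is constant.

For $j=2$ the function $g$ is constant on every neighborhood. Any two nodes are joined by a walk of even length, so $g$ is constant and $h=0$.

For $j\ge3$ we have $g(ub)=g(au)-h(a)$ for all $aub\in W_j$. Each end of $u\in W_{j-2}$ has at least four neighbors outside $u$. So any two choices of $b$ admit a common $a$, and $g(ub)=g'(u)$ does not depend on $b$. Then $h(q_1)+g'(q^+)-g'(q^-)=0$ for all $q\in W_{j-1}$, and induction applies.

The left hand sides of the asymmetric system span the trivial functions of order $k$, which gives the first rank. A dependency among the $\nu_{k-1}+n$ symmetric equations has the form
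$$h(w_1)+h(w_k)+g(w^+)-g(w^-)=0,\qquad\text{where } g(\bar q)=-g(q).$$
By (4) and the first part, $h=0$ and $g$ is constant. Hence $g=0$. □

For such graphs we obtain

$$\dim P^S_k(G)\le\nu_k-\nu_{k-1}-n,\qquad \dim P^A_k(G)\le2\nu_k-2\nu_{k-1}-n+1.\tag{5}$$

We call $G$ *$k$-canonical* if both bounds are attained and (1), (2) describe both affine hulls.

**Observation 2.2** *Let $G$ be Hamiltonian and as in Lemma 2.1. If every neutral function of order $k$ is trivial, then $G$ is $k$-canonical. If some neutral function $c=\bar c$ of order $k$ is not trivial, then both inequalities in (5) are strict.*

**Proof.** The linear forms that are constant on $P^A_k(G)$ are the neutral functions. Those that are constant on $P^S_k(G)$ correspond to the neutral functions with $c=\bar c$. The left hand sides of the symmetric system span the functions $c+\bar c$ with $c$ trivial, and these are the trivial functions that equal their reverse. □

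Our main result is the following.

**Theorem 2.3** *For every $k\ge3$ there is an $n_0(k)$ such that every graph $G$ with $n\ge n_0(k)$ nodes and $\delta(G)\ge(n+k)/2$ is $k$-canonical. In particular, if $n\ge n_0(3)$ and $\delta(G)\ge(n+3)/2$, then*
$$\dim P^S_3(G)=\sum_{v\in V}\binom{\deg v}{2}-|E|-n .$$

The proof occupies Sections 3 and 4. It rests on the following quantity. Let $c$ have order $j$, and let $u$ be a path on $j-2$ nodes, empty if $j=2$. A *frame* for $u$ is a list $(a,a';b,b')$ of four distinct nodes outside $u$ such that $aub$, $a'ub$, $aub'$ and $a'ub'$ are paths. Put

$$\Delta_u(a,a';b,b')=c(aub)-c(a'ub)-c(aub')+c(a'ub').$$

This is zero for trivial $c$, because no term of (3) depends on both ends of $w$. We use this to show that the degree bound is exact.

**Theorem 2.4** *For all $k\ge3$ and $n\ge k+3$ there is a graph with $n$ nodes and minimum degree $\lceil(n+k)/2\rceil-1$ for which both inequalities in (5) are strict.*

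**Proof.** Take a complete bipartite graph with sides $A$ and $B$, where $|A|=\lfloor(n-k+1)/2\rfloor$ and $|B|=\lceil(n-k+1)/2\rceil$. Add nodes $z_1,\dots,z_{k-1}$, each adjacent to all other nodes. The minimum degree is $|A|+k-1=\lceil(n+k)/2\rceil-1$, and the graph satisfies the assumptions of Observation 2.2.

If a tour contains $z=z_1\dots z_{k-1}$, its remaining nodes form a Hamiltonian path of the bipartite graph. The ends of this path lie on different sides if $|A|=|B|$, and both lie in $B$ otherwise. Put $\theta=1$ in the first case and $\theta=0$ in the second. Then
$$\sum_{v\in A}y_{vz}-\theta\sum_{v\in B}y_{zv}=0$$
holds on $P^S_k(G)$.

Let $c=\bar c$ be the corresponding neutral function. Take $u=z_1\dots z_{k-2}$, distinct nodes $a,b'\in A$, a node $a'\in B$, and $b=z_{k-1}$. Then $c(aub)=1$, while the other three terms of $\Delta_u(a,a';b,b')$ are zero. Thus $c$ is not trivial. □

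**Remark 2.5** Some lower bound on $n$ is necessary in Theorem 2.3. The graph $K_6$ meets the degree condition for $k=3$, but $\dim P_3^S(K_6)=34<39$ by [6].

## 3 Exchanges and robust graphs

We repeatedly use the following fact. Suppose $\varphi(a',a)=-\varphi(a,a')$ and $\varphi(a,a')+\varphi(a',a'')=\varphi(a,a'')$ for all distinct arguments; we then call $\varphi$ *additive*. Fixing one reference element shows that $\varphi(a,a')=\alpha(a)-\alpha(a')$ for some function $\alpha$.

### 3.1 Lowering the order

**Lemma 3.1** *Let $c$ be neutral of order $j$, $2\le j\le k$, and let $(a,a';b,b')$ be a frame for $u$. Suppose there are*

- *paths $\lambda,\lambda'$ on a common node set, ending in $a$ and $a'$, respectively,*
- *paths $\rho,\rho'$ on a common node set, starting in $b$ and $b'$, respectively,*
- *a path $\omega$ on at least $k-1$ nodes,*

*such that the cyclic sequences $\lambda u\rho\omega$, $\lambda'u\rho\omega$, $\lambda u\rho'\omega$ and $\lambda'u\rho'\omega$ are tours. Then $\Delta_u(a,a';b,b')=0$.*

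**Proof.** Add the costs of the four tours with signs $+,-,-,+$. The result is zero. Windows that miss the $\lambda$-part or the $\rho$-part cancel. No window reaches across $\omega$, so the only window meeting both parts consists of $u$ and its two neighbors. □

**Lemma 3.2** *Let $\delta(G)\ge k+1$ and suppose that*

*(a) $\Delta_u$ vanishes on all frames, for every neutral function of order $j$ with $3\le j\le k$;*

*(b) every neutral function of order two is trivial.*

*Then every neutral function of order $k$ is trivial.*

**Proof.** We use induction on the order $j$, starting from (b). Let $c$ be neutral of order $j\ge3$ and fix $u\in W_{j-2}$.

By (a), the difference $\varphi(a,a')=c(aub)-c(a'ub)$ does not depend on $b\notin\{a,a'\}$. The last node of $u$ has at least four neighbors outside $u$, so one $b$ serves for any three nodes $a,a',a''$. Therefore $\varphi$ is additive, and we may write $\varphi(a,a')=\alpha(au)-\alpha(a'u)$. Now $\beta(ub):=c(aub)-\alpha(au)$ does not depend on $a$.

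Doing this for all $u$ and putting $c'=\alpha+\beta$ gives
$$c(w)=c'(w^-)+\beta(w^+)-\beta(w^-).$$
So $c'$ is neutral of order $j-1$. By induction it has a representation (3) with functions $h$ and $g$. Then $c$ has a representation (3) with $h$ and $q\mapsto g(q^-)+\beta(q)$. □

**Remark 3.3** For $k=3$ and $G=K_n$ with $n\ge7$, Lemma 3.1 applies to every frame with $\lambda=a'a$, $\lambda'=aa'$, $\rho=bb'$ and $\rho'=b'b$. The construction of $\alpha$ and $\beta$ above then also works for empty $u$ and gives (b). This recovers [6, Theorem 2.3] without a rank computation by computer.

### 3.2 Robust graphs

**Definition 3.4** *A graph $G$ is $(\ell,d)$-robust if, for every $X\subset V$ with $|X|\le\ell$, any two nodes of $G-X$ are joined in $G-X$ by a Hamiltonian path and also by a path of even length at most $d$.*

**Theorem 3.5** *Let $k\ge3$, let $d\ge2$ be even, and put $\ell=k+2d^2-4$. Every $(\ell,d)$-robust graph with $n\ge\ell+k-1$ nodes is $k$-canonical.*

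**Proof.** The graph is Hamiltonian and not bipartite, and $\delta(G)>\ell\ge k+1$. By Observation 2.2 it suffices to verify (a) and (b) of Lemma 3.2.

A *switcher* (cf. [3]) consists of a cycle $v_0v_1\dots v_{2r-1}$ with $r\ge2$ and indices modulo $2r$, together with *chords*. These are paths joining $v_i$ to $v_{-i}$ for $1\le i<r$, internally disjoint from each other and from the cycle. A switcher has two spanning paths from $v_0$ to $v_r$:
$$v_0\,v_1\rightsquigarrow v_{-1}\,v_{-2}\rightsquigarrow v_2\,v_3\cdots v_r
\qquad\text{and}\qquad
v_0\,v_{-1}\rightsquigarrow v_1\,v_2\rightsquigarrow v_{-2}\,v_{-3}\cdots v_r,$$
where $\rightsquigarrow$ denotes a chord. These two *traversals* use the two perfect matchings of the cycle, and they pass through each chord in opposite directions.

All connecting paths below have even length at most $d$ and are chosen one after another, avoiding all other nodes already in use. Robustness permits this as long as the whole configuration has at most $\ell+2$ nodes. Note that $\ell+2\ge2d^2+1$.

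**Claim 1.** Condition (a) holds.

*Proof of Claim 1.* Consider a frame for a nonempty path $u$. Join $a$ to $a'$ by an even path. Together with the first node of $u$, taken as $v_0$, this forms an even cycle. Complete it to a switcher. Do the same for $b,b'$ and the last node of $u$. The number of nodes used is at most
$$k-2+2\Big(d+1+\frac d2(d-1)\Big)=k+d^2+d\le\ell+2 .$$

Let $\lambda,\lambda'$ be the interiors of the reversed traversals of the first switcher, and let $\rho,\rho'$ be the interiors of the traversals of the second. Let $X$ consist of the nodes of $\lambda$, $u$ and $\rho$, so that $|X|\le\ell$. Take for $\omega$ a Hamiltonian path of $G-X$ from the far end of the second switcher to the far end of the first. It has at least $n-\ell\ge k-1$ nodes, so Lemma 3.1 applies. This proves Claim 1.

Now let $c$ be neutral of order two. The reverse of a tour is a tour, so $c+\bar c$ and $c-\bar c$ are neutral. It therefore suffices to treat the cases $c=\bar c$ and $c=-\bar c$. The two traversals of a switcher with at most $\ell+2$ nodes have equal cost, because a common Hamiltonian path of the rest of the graph completes both to tours.

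**Claim 2.** If $c=\bar c$, then $c$ is trivial.

*Proof of Claim 2.* An even cycle of length at most $3d$ extends to a switcher with at most $(3d/2-1)(d+1)+2\le2d^2+1$ nodes. Comparing the traversals shows that the alternating sum of $c$ along the cycle is zero.

Let $\varphi(a,a')$ be the alternating sum of $c$, starting with a plus sign, along an even path of length at most $d$ from $a$ to $a'$. Any two such paths give the same value, since each of them forms an even cycle with a third one. Three such paths joining $a,a',a''$ into a cycle show that $\varphi$ is additive, say $\varphi(a,a')=h(a)-h(a')$.

Applied to paths of length two, this says that $c(av)-h(a)-h(v)$ takes equal values on incident edges. As $G$ is connected, it is constant. This proves Claim 2.

**Claim 3.** If $c=-\bar c$, then $c$ is trivial.

*Proof of Claim 3.* Let $Q$ and $Q'$ be paths from $a$ to $a'$, of any parity, with lengths at most $d$ and $2d$, respectively. Choose two further even paths between $a$ and $a'$. They form a cycle, which we label so that $a=v_i$ and $a'=v_{-i}$. Add all chords except the one between $a$ and $a'$. Including $Q$ and $Q'$, we have used at most $(3d-2)+2d+(d-2)(d-1)\le2d^2+1$ nodes.

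Either of $Q$ and $Q'$ completes the switcher. The missing chord contributes twice its cost, with a fixed sign, to the difference between the two traversals. This difference is zero in both cases, so $Q$ and $Q'$ have the same cost $\psi(a,a')$.

Concatenating two paths of length at most $d$ shows that $\psi$ is additive. On arcs we have $c=\psi$. This proves Claim 3 and the theorem. □

The case $d=2$ gives an explicit range of $n$ at the price of a slightly larger degree.

**Corollary 3.6** *Let $k\ge3$, $n\ge2k+3$ and $\delta(G)\ge(n+k+5)/2$. Then $G$ is $k$-canonical.*

**Proof.** If $|X|\le k+4$ and $m=n-|X|$, then $\delta(G-X)\ge(m+1)/2$. Under this condition any two nodes have a common neighbor, and by Ore's theorem [14] they are joined by a Hamiltonian path. So $G$ is $(k+4,2)$-robust. □

### 3.3 Random graphs

Let $N(S)$ be the set of nodes outside $S$ that have a neighbor in $S$. We use the following special case of a theorem of Hefetz, Krivelevich and Szabó [8]. Fix $\gamma>0$ and let $m$ be large. Suppose that a graph on $m$ nodes satisfies $|N(S)|\ge12|S|$ whenever $|S|\le\gamma m$, and that it has an edge between any two disjoint sets of at least $2m/\log m$ nodes. Then any two of its nodes are joined by a Hamiltonian path.

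**Corollary 3.7** *For fixed $k\ge3$ and $p\ge(\log n)^3/n$, the random graph $G(n,p)$ is $k$-canonical with probability tending to one.*

**Proof.** Fix a partition $V=V_1\cup V_2$ into parts whose sizes differ by at most one. With probability tending to one the following hold.

1. Every node has at least $np/3$ neighbors in each part. This follows from Chernoff's bound.
2. Every set of $s\le n/1100$ nodes spans at most $nps/110$ edges. The failure probability is at most $\sum_{s\ge1} n^s(e/20)^{nps/110}$.
3. Any two disjoint sets of at least $n/\log n$ nodes are joined by an edge. The failure probability is at most $4^ne^{-n\log n}$.

Put $d=2\lceil\log n\rceil+6$ and $\ell=k+2d^2-4$, so that $\ell=o(np)$. Let $H$ arise from $G$, or from its bipartite subgraph between $V_1$ and $V_2$, by deleting at most $\ell+2$ nodes. Then $\delta(H)\ge np/4$, so $S\cup N_H(S)$ spans at least $np|S|/8$ edges. By property 2, $|N_H(S)|\ge12|S|$ whenever $|S|\le n/15000$. Together with property 3 and [8], this provides the Hamiltonian paths of Definition 3.4.

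In the bipartite case, this expansion shows that every ball of radius $\lceil\log n\rceil$ in $H$ has more than $n/15000$ nodes. By property 3, two more steps reach all but $n/\log n$ nodes of each part. So $H$ has diameter at most $d-2$.

Given $X$ and two nodes $x,x'\notin X$, delete $X\cup\{x,x'\}$ from the bipartite subgraph. Choose distinct remaining neighbors of $x$ and $x'$ in $V_1$ and join them by a shortest path. This gives an even path of length at most $d$ from $x$ to $x'$. Theorem 3.5 applies. □

## 4 Graphs of minimum degree at least $(n+k)/2$

In this section $k\ge3$ is fixed, $n$ is large and $\delta(G)\ge(n+k)/2$. Constants in $O(\cdot)$ depend only on $k$. Put
$$\ell=k+28,\qquad M=3\ell+2000,\qquad \varepsilon=\frac1{100M}.$$
A node is *new* if it has not yet been used in the construction at hand.

### 4.1 The obstructions to robustness

The next lemma is in the spirit of Nash-Williams' condition for Hamiltonicity in terms of degree and independence number [13].

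**Lemma 4.1** *Suppose $G$ has no separating set of at most $M$ nodes and no independent set of at least $n/2-M$ nodes. Then $G$ is $(\ell,4)$-robust.*

**Proof.** We work in $G'=G-X$, where $|X|\le\ell$. This graph has minimum degree at least $n/2-\ell$ and no separating set of at most $2\ell+2000$ nodes. Fix two of its nodes $x$ and $x'$.

**Claim 1.** Some path of length two or four joins $x$ and $x'$.

*Proof of Claim 1.* Suppose not. Then $S=N(x)\setminus\{x'\}$ and $S'=N(x')\setminus\{x\}$ are disjoint. Each has at least $n/2-\ell-1$ nodes, so at most $2\ell+2$ nodes lie outside $S\cup S'$.

A node other than $x,x'$ with a neighbor in $S$ has no neighbor in $S'$. It is therefore adjacent to all but at most $2\ell+1$ nodes of $S$. Since $S$ is not independent, there is such a node $p\in S$. Since the nodes outside $S\cup S'$ do not separate $G'$, there is also such a node $q\in S'$. A common neighbor $v\in S$ of $p$ and $q$ gives the path $x\,p\,v\,q\,x'$, a contradiction.

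**Claim 2.** A longest path $P$ from $x$ to $x'$ is Hamiltonian.

*Proof of Claim 2.* Suppose the set $R$ of nodes outside $P$ is not empty. No node of $R$ has two consecutive neighbors on $P$.

First let $|R|<n/10$. By maximality of $P$, a node $v\in R$ and the successors of its neighbors on $P$ form an independent set. So $v$ has fewer than $n/2-M$ neighbors on $P$, and hence it has two neighbors $p,q\in R$. Let $I_p$ and $I_q$ be the sets of positions of their neighbors on $P$. Each has at least $0.39n$ elements. The sets
$$I_p,\quad I_p+1,\quad I_q+2,\quad I_q+3$$
are pairwise disjoint. Otherwise we could insert $p$ or $q$ into $P$, or replace at most two nodes of $P$ by $q\,v\,p$. Hence $1.56n\le n+3$, a contradiction.

Now let $|R|\ge n/10$. Every node of $R$ has at least $n/2-\ell-(|P|+1)/2\ge0.45|R|$ neighbors in $R$. So among any three nodes of $R$, two have at least $|R|/10\ge n/100$ common neighbors in $R$.

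The path $P$ has more than $2000$ nodes. Indeed, a path on $2001$ nodes starting in $x$ and avoiding $x'$ can be chosen greedily, and by connectivity it can be continued to $x'$. By König's theorem and connectivity there are $2001$ disjoint edges between $P$ and $R$. Three of them end in a subpath of $P$ of length at most $n/1000$.

From their ends in $R$, greedily grow three disjoint paths in $R$ with $\lceil n/1000\rceil$ nodes each. Two of the far ends have a new common neighbor in $R$. The resulting detour lengthens $P$, a contradiction. □

The graphs excluded in Lemma 4.1 resemble two cliques or a complete bipartite graph. We describe both in the same terms. Consider a partition of $V$ into *sides* $A$ and $B$. In *type I*, two nodes are *partners* if they lie on the same side. In *type II*, they are partners if they lie on different sides. Edges between partners are *regular*, and all other edges are *irregular*. We use the same words for arcs and neighbors, and call a path regular if all its edges are. A *linear forest* is a union of disjoint paths.

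**Lemma 4.2** *Suppose $G$ has a separating set of at most $M$ nodes or an independent set of at least $n/2-M$ nodes. Then there are sides $A,B$ of size $n/2+O(1)$, a type, and a set of $O(1)$ nodes called atypical, with the following properties.*

**(S1)** *Every node has at least $3\varepsilon n$ regular neighbors. Every typical node is adjacent to all but at most $\varepsilon n$ of its partners.*

**(S2)** *In type I, there are $k+2$ nodes with at least $\sqrt n$ irregular neighbors each.*

**(S3)** *In type II, $t:=|B|-|A|\ge k$. Moreover, for every set $Y$ of at most four typical nodes, $G[B]-Y$ contains a linear forest with $t+k$ edges in which every component has at most two edges and at most one atypical node.*

**Proof.** Let $S$ be a separating set with $|S|\le M$. Every component of $G-S$ has at least $n/2-M$ nodes, so there are exactly two components $A_0$ and $B_0$. Each of their nodes is adjacent to all but $O(1)$ nodes of its component. Form $A$ and $B$ by adding each node of $S$ to a component in which it has at least $n/5$ neighbors, and declare $S$ atypical. This gives (S1) in type I.

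Choose $p\in A_0$ adjacent to no node of $S$ that has fewer than $\sqrt n$ neighbors in $A_0$. Choose $q\in B_0$ analogously. The nodes $p$ and $q$ are not adjacent, so they have at least $2\delta(G)-(n-2)\ge k+2$ common neighbors. These lie in $S$ and have at least $\sqrt n$ neighbors on both sides. This proves (S2).

Now let $I$ be independent with $|I|\ge n/2-M$. Then $|I|\le n/2$, and every node of $I$ is adjacent to all but at most $M$ nodes of $V\setminus I$. So at most $Mn/2$ pairs between $I$ and $V\setminus I$ are non-adjacent. Let $D$ consist of the nodes outside $I$ with fewer than $3\varepsilon n$ neighbors in $I$. Each of them misses at least $n/4$ nodes of $I$, so $|D|\le2M$.

Put $A=I\cup D$ and $B=V\setminus A$. Declare atypical the nodes of $D$ and the at most $M/\varepsilon$ nodes of $B$ that miss more than $\varepsilon n/2$ nodes of $I$. Nodes of $D$ have at least $n/2-3\varepsilon n-2M$ neighbors in $B$, so (S1) holds in type II.

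The set $D$ has at most $6M\varepsilon n<|I|$ neighbors in $I$. Hence some node of $I$ has all its neighbors in $B$. This gives $|B|\ge\delta(G)$ and so $t\ge k$. Furthermore,
$$\delta(G[B])\ge\delta(G)-|A|\ge(t+k)/2 .$$

If $G[B]$ has a matching with at least $n^{1/4}$ edges, take for the forest $t+k$ matching edges that avoid $Y$ and the atypical nodes.

Otherwise, fewer than $2n^{1/4}$ nodes cover all edges of $G[B]$. The cover nodes with fewer than $\sqrt n$ neighbors in $B$ have at most $2n^{3/4}$ neighbors in $B$ altogether. So some node of $B$ outside the cover is adjacent to none of them. Among its neighbors are $\lceil(t+k)/2\rceil$ nodes of $B$ that have at least $\sqrt n$ neighbors in $B$ each. Declare these atypical as well. Given $Y$, attach to each of them two new typical neighbors in $B\setminus Y$, and discard one edge if $t+k$ is odd. □

### 4.2 Completing paths to tours

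From now on we fix a partition as in Lemma 4.2. In type II put $\sigma=1$ on $B$ and $\sigma=-1$ on $A$, and write $\sigma(U)=\sum_{v\in U}\sigma(v)$. The *excess* $\operatorname{ex}(F)$ of a path or forest $F$ is the number of its edges inside $B$ minus the number of its edges inside $A$. Summing $(\sigma(p)+\sigma(q))/2$ over the edges $pq$ of a path $P$ with ends $x$ and $x'$ gives

$$\sigma(P)=\tfrac12\big(\sigma(x)+\sigma(x')\big)+\operatorname{ex}(P).\tag{6}$$

A set $U\subseteq V$ is *ample* if it has at least $n/5$ nodes on each side and each of its nodes has at least $\sqrt n$ regular neighbors in $U$. For typical nodes the second requirement follows from the first. The set $V$ is ample.

After the removal of $O(1)$ nodes, the rest of $V$ can be divided into two ample sets $L$ and $R$ that contain prescribed disjoint sets of size $O(1)$. To see this, first give each of $L$ and $R$ its own $\lceil\sqrt n\rceil$ regular neighbors of every atypical node. Then divide the remaining nodes so that each side is split almost evenly. In this way we may also prescribe any value $\sigma(L)=O(1)$.

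**Lemma 4.3** *Let $U$ be ample, and let $P_1,\dots,P_r$, $r\ge2$, be disjoint paths in $G[U]$ with $O(1)$ nodes in total. Let $x$ be the first node of $P_1$ and $x'$ the last node of $P_r$. For $i<r$, call the last node of $P_i$ together with the first node of $P_{i+1}$ a junction. Assume the following.*

- *In type I, every junction lies within one side, and each side contains a junction.*
- *In type II, $\sigma(U)=\frac12(\sigma(x)+\sigma(x'))+\sum_i\operatorname{ex}(P_i)$.*

*Then $P_1,\dots,P_r$ can be joined in this order by regular paths to form a Hamiltonian path of $G[U]$ from $x$ to $x'$.*

**Proof.** Insert every unused atypical node of $U$ as a one-node path at a junction; in type I use a junction on its own side. At every junction, extend both paths by a regular edge to a new typical node of $U$. The assumptions remain valid.

Two typical nodes on the same side have a new common regular neighbor in $U$. In type II, two typical nodes on different sides are therefore joined by a regular path of length three through new nodes. Use such connections to close all junctions except one on each side in type I, and all except one in type II.

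Let $p,q$ be a remaining junction. Let $U'$ consist of $p$, $q$ and the unused nodes of $U$, restricted in type I to the side of $p$ and $q$. All nodes of $U'$ are typical. In type II, (6) and the assumption give $\sigma(U')=\frac12(\sigma(p)+\sigma(q))$. So in both types $U'$ has an ordering $v_1=p,\dots,v_m=q$ in which consecutive nodes are partners. Choose one with the fewest non-adjacent consecutive pairs.

Suppose $v_iv_{i+1}\notin E$. There are at least $n/5-O(1)$ indices $j<m$ with $|j-i|\ge2$ for which $v_j$ is a partner of $v_i$. For these, $v_{j+1}$ is a partner of $v_{i+1}$. By (S1), all but $2\varepsilon n$ of them satisfy $v_iv_j\in E$ and $v_{i+1}v_{j+1}\in E$. Reversing the segment between the two pairs gives a better ordering, a contradiction. Hence the ordering is a regular path. □

### 4.3 Neutral cost functions

**Lemma 4.4** *Let $c$ be neutral of order $j$, $2\le j\le k$. Then $\Delta_u(a,a';b,b')=0$ for every frame in which $a'$ and $b'$ are typical. If $j\ge3$, this holds for every frame.*

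**Proof.** Let $a'$ and $b'$ be typical. In both types we choose a regular path $x'\omega x$ of new nodes, with $x,x'\in A$, where $\omega$ has $k-1$ or $k$ nodes. We divide the nodes outside $u$ and $\omega$ into ample sets $L\ni x,a,a'$ and $R\ni x',b,b'$. By Lemma 3.1 it suffices to find Hamiltonian paths of $G[L]$ from $x$ to each of $a,a'$, and of $G[R]$ from $x'$ to each of $b,b'$. The path $x'\omega x$ is chosen after the irregular edges specified below.

*Type I.* At least four of the nodes in (S2) lie outside $u$. Label four of them so that $z_1,z_2\notin\{b,b'\}$ and $z_3,z_4\notin\{a,a'\}$. Join each $z_i$ to a new node by an irregular edge $e_i$. Place $e_1,e_2$ in $L$ and $e_3,e_4$ in $R$. Let $v\in\{a,a'\}$. Exchanging $e_1$ and $e_2$ if necessary, assume $v\notin e_1$. Orient $e_1$ from $A$ to $B$ and $e_2$ from $B$ to $A$.

- If $v\in B$, apply Lemma 4.3 to the list $x,\ e_1,\ v$.
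- If $v\in A$, apply it to the list $x,\ e_1,\ e_2,\ v$, omitting the last entry if $v\in e_2$.

The set $R$ is treated in the same way.

*Type II.* Let $s$ be the number of nodes of $u$ in $B$, and put
$$\tau=t+1-\sigma(u)=t+j-1-2s .$$
From $s\le j-2$ and $j\le k\le t$ we get $3\le\tau\le t+k-2s$.

Take the forest of (S3), with $Y$ the set of typical nodes of the frame. Deleting the nodes of $u$ destroys at most $2s$ edges. Keep exactly $\tau$ of the remaining edges and discard isolated nodes. The resulting forest has at least two components because $\tau\ge3$. It avoids $a'$ and $b'$, and no component contains both $a$ and $b$. So its components can be divided into nonempty forests $F_L$ avoiding $b$ and $F_R$ avoiding $a$. Let $\tau_L$ and $\tau_R$ be their numbers of edges.

Place $F_L$ in $L$ and $F_R$ in $R$, and arrange that $\sigma(L)=\tau_L-1$. Since $\sigma(V)=t$ and $\sigma(\omega)=1$, it follows that $\sigma(R)=\tau_R-1$.

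Let $v\in\{a,a'\}$. If $v\in A$, put $F=F_L$. If $v\in B$, obtain $F$ from $F_L$ by deleting one edge, chosen at $v$ if there is such an edge. In both cases $v$ has degree at most one in $F$, and
$$\sigma(L)=\tfrac12\big(\sigma(x)+\sigma(v)\big)+\operatorname{ex}(F).$$
Apply Lemma 4.3 to $x$ followed by the components of $F$, arranged so that the last path ends in $v$. If $v\notin F$, append $v$ as a one-node path. Again $R$ is treated in the same way. This proves the first assertion.

For $j\ge3$ and an arbitrary frame, choose distinct new typical neighbors $a''$ of the first node and $b''$ of the last node of $u$. For $p\in\{a,a'\}$ and $q\in\{b,b'\}$ the first assertion gives
$$c(puq)=c(pub'')+c(a''uq)-c(a''ub'').$$
Substituting these four expressions yields $\Delta_u(a,a';b,b')=0$. □

**Lemma 4.5** *Every neutral function $c$ of order two is trivial.*

**Proof.** We first remove the costs of the regular arcs.

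**Claim 1.** There are $\alpha,\beta:V\to\mathbb R$ with $c(ab)=\alpha(a)+\beta(b)$ on all regular arcs.

*Proof of Claim 1.* All neighbors in this argument are regular neighbors. For typical nodes $a,a'$ on the same side put $\varphi(a,a')=c(ab)-c(a'b)$, where $b$ is a common neighbor. By Lemma 4.4, comparison with a typical common neighbor shows that this value does not depend on $b$.

Any three typical nodes on one side have a common neighbor, so $\varphi$ is additive on each side. Write $\varphi(a,a')=\alpha(a)-\alpha(a')$. For every node $b$, the value $\beta(b):=c(ab)-\alpha(a)$ is then the same for all typical neighbors $a$ of $b$.

Finally let $a$ be atypical. Fix a typical neighbor $b'$ of $a$ and put $\alpha(a)=c(ab')-\beta(b')$. If $b$ is another neighbor of $a$, then by (S1) the nodes $b$ and $b'$ have a typical common neighbor $a'$. Lemma 4.4 gives
$$c(ab)-c(ab')=c(a'b)-c(a'b')=\beta(b)-\beta(b').$$
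This proves Claim 1.

After subtracting a trivial function, we may assume that $c$ vanishes on regular arcs. To build tours with prescribed irregular arcs, we apply Lemma 4.3 with $U=V$, $P_1=x$ and $P_r=x'$, where $x'x$ is a regular edge on new nodes.

**Claim 2.** In type I, $c$ is trivial.

*Proof of Claim 2.* Any two disjoint irregular arcs of opposite directions are the only irregular arcs of some tour. By (S2) and $k+2\ge5$, for any two irregular edges there is a third one disjoint from both. Hence all arcs from $A$ to $B$ have a common cost $\mu$, and all arcs from $B$ to $A$ have a common cost $\mu'$.

By (S2) there is also a tour with exactly four irregular arcs. Thus $2(\mu+\mu')=\mu+\mu'$, so $\mu'=-\mu$. Therefore $c(ab)=\mu\,(\mathbf 1_B(b)-\mathbf 1_B(a))$, which is trivial.

**Claim 3.** In type II, $c$ is trivial.

*Proof of Claim 3.* Consider any linear forest of $O(1)$ irregular edges with excess $t$, and give each of its paths either direction. By Lemma 4.3, its arcs are exactly the irregular arcs of some tour.

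Let $F$ be the forest of (S3) for $Y=\emptyset$, and direct its paths. Any $t$ of its $t+k$ arcs have the same total cost, so all its arcs have a common cost $\mu$. The forest has at least two components with edges. Reversing one component at a time shows that the reversed arcs also cost $\mu$. In particular, all tours cost $t\mu$.

Let $ab$ be an arc inside $B$ whose edge is not in $F$. Delete from $F$ one edge at $a$ and one edge at $b$, where such edges exist. Then $ab$ and any $t-1$ of the remaining edges form a linear forest of excess $t$, so $c(ab)=\mu$.

An arc inside $A$ forms such a forest together with $t+1$ edges of $F$, so it costs $-\mu$. Altogether $c(ab)=\frac\mu2(\sigma(a)+\sigma(b))$, which is trivial. □

**Proof of Theorem 2.3.** If the assumptions of Lemma 4.1 hold, apply Theorem 3.5 with $d=4$. Otherwise take the partition of Lemma 4.2. Lemmas 4.4 and 4.5 verify conditions (a) and (b) of Lemma 3.2, so every neutral function of order $k$ is trivial. Since $\delta(G)>n/2$, the graph is Hamiltonian [4] and not bipartite. Observation 2.2 completes the proof. □

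We have not determined the least possible $n_0(k)$. For $n\ge2k+3$, Theorem 2.4 and Corollary 3.6 locate the required minimum degree within an additive constant of three. The smallest edge probability for which Corollary 3.7 holds also remains open.
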